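# Proximal distances and Lieb's convexity theorem over hyperbolicity cones

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study proximal distances over pointed hyperbolicity cones, a class that contains all symmetric cones. Our main result is that Lieb's convexity theorem for the Hessian of the entropy holds for hyperbolic polynomials, in a strong form: this Hessian is operator convex along every line, jointly in the point and the direction. The proof uses an identity derived from Jensen's formula and needs no determinantal representation on the whole space. We then determine the spectral Bregman distances with analytic kernel, and the φ-divergences, that share this property. In particular, the relative entropy of a hyperbolic polynomial of degree $r$ is jointly convex, and its epigraph has an explicit self-concordant barrier with parameter $2r+1$. This parameter is optimal for symmetric cones of rank $r$. Finally, under explicit conditions on the kernels, we obtain three families of proximal distances and a global rate for the associated interior proximal algorithm.

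**KEYWORDS** Proximal distance; hyperbolic polynomial; relative entropy; operator convexity; self-concordant barrier

## 1. Introduction

Interior proximal methods replace the squared norm in Martinet's algorithm [1] by a function that keeps the iterates inside a cone. On the non-negative orthant the usual choices are Bregman distances [2] and φ-divergences [3], which Auslender and Teboulle [4] placed in a common theory. Versions for positive semi-definite matrices and for second-order cones appear in [5] and [6].

López and Papa Quiroz [7] gave two constructions over symmetric cones. Both use the Bregman distance of a spectrally defined function, with its arguments in opposite orders. The second needs a concavity property of the gradient. This property is checked by an embedding into symmetric matrices, which leaves out the octonionic cone [7, Remark 7]. Yet the distances themselves involve only the roots of a characteristic polynomial. This suggests the question studied here: do their deeper convexity properties require matrices at all, or only real roots?

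For matrices these properties are well known. Lieb [8] proved that the Hessian of the entropy is jointly convex in the point and the direction, and Lindblad [9] proved the joint convexity of the relative entropy. Other Bregman distances were treated in [10,11], and Euclidean Jordan algebras in [12]. Fawzi and Saunderson [13] obtained an optimal self-concordant barrier for the epigraph of the matrix relative entropy. The property behind such barriers, operator convexity along lines, was singled out in [14].

The natural setting for our question is that of hyperbolic polynomials [15–17]. The Helton–Vinnikov theorem [18,19] represents such a polynomial as a determinant on the span of the unit and two other vectors. This does not suffice, because a line in the domain of a distance involves four vectors besides the unit. Nor is a global representation available. Brändén [20] found a hyperbolic polynomial no power of which is a definite determinant. Recent preprints give hyperbolicity cones that are not spectrahedral [21], and cones that have no semi-definite lift [22].

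In this paper we show that real roots are enough. For a hyperbolic polynomial of degree $r$ with pointed cone, we prove the following.

- The Hessian of the entropy is operator convex along lines (Theorem 3.3). This property fails for every homogeneous polynomial that is not hyperbolic (Remark 1).
- A spectral Bregman distance with analytic kernel, or a φ-divergence, is operator convex along lines iff its scalar version is (Theorem 3.4).
- The epigraph of each such distance has an explicit self-concordant barrier with parameter $2r+1$. For φ-divergences, including the relative entropy, this is optimal on symmetric cones of rank $r$ (Theorem 5.1).
- Under conditions (H.1), (H.2) or (H.3) below, we obtain proximal distances with a three-point inequality (Theorem 3.6).

Our φ-divergences are defined by the integral that Frenkel [23] found for the matrix relative entropy and Hirche and Tomamichel [24] extended to general φ. Joint convexity of the hyperbolic relative entropy can also be deduced by combining [23] with [17–19], although we have not seen this stated. That argument gives no control of third derivatives, and so no barrier. The new ingredient is an identity for complex arguments (Lemma 3.1). The use of Pick functions for trace inequalities goes back to Epstein [25], and sums of absolute imaginary parts of eigenvalues also occur in Heinävaara's work [26].

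The paper is organized as follows. Section 2 collects the required facts. Section 3 proves the main theorem and constructs the distances, and Section 4 gives examples. Section 5 treats barriers and proximal-type algorithms. Section 6 concludes.

## 2. Preliminaries

### 2.1. Hyperbolic polynomials

Let $\mathbb V$ be a finite-dimensional real vector space, with complexification $\mathbb V_{\mathbb C}$. Let $p$ be a real homogeneous polynomial of degree $r\ge1$, and let $e\in\mathbb V$ satisfy $p(e)=1$. The *eigenvalues* of $v\in\mathbb V_{\mathbb C}$ are defined by
$$p(te-v)=\prod_{j=1}^r(t-\lambda_j(v)).$$
Their sum $\operatorname{tr}(v)$ is linear in $v$. The polynomial is *hyperbolic* with respect to $e$ if every $v\in\mathbb V$ has real eigenvalues, which we list in decreasing order. Its *hyperbolicity cone* is $\mathcal K=\{v\in\mathbb V:\lambda_r(v)\ge0\}$.

From now on, $p$ is hyperbolic and $\mathcal K$ is pointed. Then $\|v\|_F=(\sum_j\lambda_j(v)^2)^{1/2}$ is a Euclidean norm [17]. Its inner product is denoted by $\langle\cdot,\cdot\rangle$, and $\operatorname{tr}(v)=\langle e,v\rangle$. For $v\in\mathbb V$ we also write
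$$\|v\|_1=\sum_j|\lambda_j(v)|,\qquad \operatorname{tr}_+(v)=\sum_j\max\{\lambda_j(v),0\}.$$
Symmetric cones correspond to the determinant of a Euclidean Jordan algebra of rank $r$.

**Lemma 2.1 ([15,16]):** *The cone $\mathcal K$ is closed and convex, and the following hold.*

(a) *$p$ is hyperbolic with respect to every $b\in\operatorname{int}(\mathcal K)$. In particular, $p(a\pm ib)\ne0$ for all $a\in\mathbb V$.*

(b) *$\lambda_j(v+z)\ge\lambda_j(v)$ for all $v\in\mathbb V$, $z\in\mathcal K$ and all $j$.*

(c) *$-\ln p$ is a self-concordant barrier for $\mathcal K$ with parameter $r$.*

**Theorem 2.2 (Helton–Vinnikov [18,19]):** *For any $v,w\in\mathbb V$ there are real symmetric $r\times r$ matrices $A,B$ such that $p(te-\alpha v-\beta w)=\det(tI-\alpha A-\beta B)$ for all $t,\alpha,\beta\in\mathbb C$.*

The next result is the hyperbolic form of an inequality of Ky Fan.

**Lemma 2.3:** *For $v,w\in\mathbb V$ one has $\sum_j|\operatorname{Im}\lambda_j(v+iw)|\le\|w\|_1$.*

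***Proof:*** Take $A,B$ from Theorem 2.2 and an orthonormal basis $\{u_j\}$ in which $A+iB$ is triangular. The imaginary parts of the eigenvalues are the numbers $u_j^*Bu_j$, and $\sum_j|u_j^*Bu_j|\le\operatorname{tr}|B|=\|w\|_1$. □

### 2.2. Spectrally defined functions and operator convexity

For $\psi$ real-analytic on $\mathbb R_{++}$, put $\Psi(x)=\sum_j\psi(\lambda_j(x))$. By Cauchy's formula, $\Psi$ is real-analytic on $\operatorname{int}(\mathcal K)$.

Given $x\in\operatorname{int}(\mathcal K)$ and $h\in\mathbb V$, Theorem 2.2 represents the pair by matrices $\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ and $(h_{ij})$, where $\lambda_j=\lambda_j(x)$. The usual formulas for trace functions [27, Chapter V] give
$$\langle\nabla\Psi(x),h\rangle=\sum_j\psi'(\lambda_j)h_{jj},\qquad \nabla^2\Psi(x)[h,h]=\sum_{i,j}h_{ij}^2\int_0^1\psi''(\theta\lambda_i+(1-\theta)\lambda_j)\,d\theta. \tag{1}$$

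A function on an interval is *operator convex* if it is convex, in the semi-definite order, on Hermitian matrices of every size with spectrum in that interval.

**Lemma 2.4 ([27,28]):** *A function $q$ on an open interval $I\ni0$ is operator convex iff*
$$q(t)=q(0)+q'(0)t+\int\frac{t^2}{1-st}\,d\mu(s), \tag{2}$$
*where $\mu$ is a finite positive measure on $\{s\in\mathbb R:1-st>0\text{ for all }t\in I\}$.*

**Definition 1 ([14]):** A function on an open convex set is *operator convex along lines* if its restriction to every line is operator convex.

This property implies convexity. It is preserved by affine substitutions, by integration against positive measures, and by pointwise limits.

### 2.3. Proximal distances

We follow [4,7], taking the interior of the cone as the domain of both arguments.

**Definition 2:** A function $H:\operatorname{int}(\mathcal K)\times\operatorname{int}(\mathcal K)\to\mathbb R_+$ is a *proximal distance* if, for each $y\in\operatorname{int}(\mathcal K)$:

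(P1) $H(y,y)=0$, and $H(\cdot,y)$ has bounded level sets;

(P2) $H(\cdot,y)$ is strictly convex and continuously differentiable;

(P3) $\|\nabla_1H(x,y)\|_F\to+\infty$ as $x$ tends to a boundary point of $\mathcal K$.

## 3. Constructing proximal distances over hyperbolicity cones

All our distances are averages of a single function, which we study first.

### 3.1. The Hessian of the entropy

Let $R(x,h)=-\frac{d^2}{dt^2}\ln p(x+th)\big|_{t=0}$. This rational function is quadratic in $h$ and homogeneous of degree $-2$ in $x$. Let $\Omega$ be the open set of $x\in\mathbb V_{\mathbb C}$ with no eigenvalue in $(-\infty,0]$, and define
$$Q(x,h)=\int_0^\infty R(x+se,h)\,ds,\qquad x\in\Omega,\ h\in\mathbb V_{\mathbb C}. \tag{3}$$
The integrand is $O(s^{-2})$ locally uniformly, so $Q$ is holomorphic. By Lemma 2.1(a), $\Omega$ contains $\operatorname{int}(\mathcal K)$ and the tubes $\mathbb V\pm i\operatorname{int}(\mathcal K)$.

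A change of variable gives $Q(\zeta x,\zeta h)=\zeta Q(x,h)$ for $\zeta>0$. When $x\in\operatorname{int}(\mathcal K)$, this extends analytically to all $\zeta\notin(-\infty,0]$.

For real arguments, in the notation of (1), we have $R(x+se,h)=\sum_{i,j}h_{ij}^2/((\lambda_i+s)(\lambda_j+s))$. Hence
$$Q(x,h)=\sum_{i,j}h_{ij}^2\int_0^1\frac{d\theta}{\theta\lambda_i+(1-\theta)\lambda_j}\ \ge\ \frac{\|h\|_F^2}{\lambda_1(x)}. \tag{4}$$
Thus $Q(x,h)=\nabla^2\Psi(x)[h,h]$ for the entropy kernel $\psi(t)=t\ln t-t$.

For $v,w\in\mathbb V_{\mathbb C}$ with $p(w)\neq0$, let $S(v;w)$ be the sum of the absolute imaginary parts of the $r$ roots of $t\mapsto p(tw+v)$. In particular, $S(v;e)=\sum_j|\operatorname{Im}\lambda_j(v)|$.

**Lemma 3.1:** *Let $x\in\mathbb V+i\operatorname{int}(\mathcal K)$ and $h\in\mathbb V_{\mathbb C}$. For real $\alpha,\beta$ put*
$$\begin{aligned}m(\alpha)&=S(\alpha x+h;e)+S(\alpha x-h;e)-2S(\alpha x;e),\\ n(\beta)&=S(\beta e+h;x)+S(\beta e-h;x)-2S(\beta e;x).\end{aligned}$$
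*Then $m$ and $n$ are even and non-negative, $Q(-x,-h)=-Q(x,h)$, and*
$$\operatorname{Im}Q(x,h)=\frac12\lim_{L\to\infty}\int_{-L}^L\big(m(t)-n(t)\big)\,dt. \tag{5}$$

***Proof:*** Evenness follows from $S(-v;w)=S(v;w)$. The sum of the roots of $t\mapsto p(tw+v)$ is a linear function $\ell(v)$. Thus $S(v;w)\ge|\operatorname{Im}\ell(v)|$, with equality when the imaginary parts of the roots all have the same sign.

By Lemma 2.1(a), $\operatorname{Im}\lambda_j(x)>0$ for all $j$. The roots defining $S(\alpha x;e)$ and $S(\beta e;x)$ are $-\alpha\lambda_j(x)$ and $-\beta/\lambda_j(x)$, so equality holds for these two terms. The triangle inequality now gives $m,n\ge0$.

Next, put $\rho(s)=R(x+se,h)$. This function has no pole in the closed upper half-plane and is $O(|s|^{-2})$. By Cauchy's theorem, the integrals of $\rho(s)$ and $\rho(s)\ln s$ over $\mathbb R$ vanish, where $\ln s=\ln|s|+i\pi$ for $s<0$. The first fact gives
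$$Q(-x,-h)=\int_{-\infty}^0\rho(s)\,ds=-Q(x,h).$$
The second then gives
$$\int_{\mathbb R}\rho(s)\ln|s|\,ds=i\pi\,Q(x,h). \tag{6}$$

For $(\alpha,\beta)\in\mathbb R^2$, write $w=\alpha x+\beta e$ and
$$G(\alpha,\beta)=\frac12\ln\frac{|p(w+h)\,p(w-h)|}{|p(w)|^2}.$$
The logarithm of the modulus of a non-zero polynomial is locally integrable, so $G$ is locally integrable. Moreover, $p(w)\ne0$ on the unit circle of $\mathbb R^2$. Homogeneity and Taylor's formula therefore give, at infinity,
$$G(\alpha,\beta)=-\tfrac12\operatorname{Re}R(w,h)+O\big((\alpha^2+\beta^2)^{-2}\big). \tag{7}$$
In particular, $G$ is integrable on the strips $\{|\alpha|<L\}$ and $\{|\beta|<L\}$.

We integrate $G$ in both orders. For $z\in\mathbb C$ one has Jensen's formula for the line:
$$\int_{-T}^T\ln|t-z|\,dt=2T\ln T-2T+\pi|\operatorname{Im}z|+o(1),\qquad T\to\infty.$$
As polynomials in $\beta$, the functions $p(w\pm h)$ and $p(w)$ have degree $r$ and leading coefficient $1$. As polynomials in $\alpha$, they have degree $r$ and leading coefficient $p(x)$. Factoring them yields
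$$\int_{\mathbb R}G(\alpha,\beta)\,d\beta=\frac\pi2\,m(\alpha),\qquad \int_{\mathbb R}G(\alpha,\beta)\,d\alpha=\frac\pi2\,n(\beta).$$
Subtract the integrals over the two strips. Their common square cancels, leaving
$$\frac\pi2\int_{-L}^L(m-n)=\iint_{|\alpha|<L<|\beta|}G-\iint_{|\beta|<L<|\alpha|}G. \tag{8}$$

The remainder in (7) contributes $O(L^{-2})$ to (8). For the main term, substitute $\beta=\alpha s$, so that $R(w,h)\,d\beta=|\alpha|^{-1}\rho(s)\,ds$. Then
$$\iint_{|\alpha|<L<|\beta|}R(w,h)=2\int_{|s|>1}\rho(s)\ln|s|\,ds,\qquad \iint_{|\beta|<L<|\alpha|}R(w,h)=-2\int_{|s|<1}\rho(s)\ln|s|\,ds.$$
Hence the right-hand side of (8) tends to $-\operatorname{Re}\int_{\mathbb R}\rho(s)\ln|s|\,ds$. By (6), this equals $\pi\operatorname{Im}Q(x,h)$. □

**Proposition 3.2:** *Let $b\in\operatorname{int}(\mathcal K)$ and $k\in\mathbb V$. Then*
$$Q(b,k)=2\int_0^\infty\big[\operatorname{tr}_+(k-\alpha b)+\operatorname{tr}_+(-k-\alpha b)\big]\,d\alpha. \tag{9}$$
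*Moreover, for all $a,l\in\mathbb V$,*
$$\operatorname{Im}Q(a+ib,\,l+ik)\le Q(b,k). \tag{10}$$

***Proof:*** Apply Lemma 3.1 at $(ib,ik)$, and denote its two functions by $m_0$ and $n_0$. For $\beta>0$,
$$p(t\,ib+\beta e\pm ik)=i^r\,p(tb\pm k-i\beta e).$$
By Lemma 2.1(a), this is non-zero when $\operatorname{Im}t\le0$, and the same holds with $k$ omitted. All roots occurring in $n_0(\beta)$ thus lie in the upper half-plane. The linearity of their sum gives $n_0(\beta)=0$.

For $\alpha\ge0$, the identity $\|v\|_1=\operatorname{tr}(v)+2\operatorname{tr}_+(-v)$ gives
$$m_0(\alpha)=\|\alpha b+k\|_1+\|\alpha b-k\|_1-2\alpha\operatorname{tr}(b)=2\operatorname{tr}_+(k-\alpha b)+2\operatorname{tr}_+(-k-\alpha b).$$
Since $Q(ib,ik)=iQ(b,k)$, formula (5) becomes (9).

Now apply Lemma 3.1 at $x=a+ib$, $h=l+ik$. We have $S(\alpha x;e)=|\alpha|\operatorname{tr}(b)$, while Lemma 2.3 gives $S(\alpha x\pm h;e)\le\|\alpha b\pm k\|_1$. Thus $m\le m_0$. As $n\ge0$, inequality (10) follows from (5). □

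We can now prove the main result.

**Theorem 3.3:** *The function $Q$ is operator convex along lines on $\operatorname{int}(\mathcal K)\times\mathbb V$. In particular, it is jointly convex.*

***Proof:*** Fix $x\in\operatorname{int}(\mathcal K)$ and $h,u,k\in\mathbb V$. Let $q(t)=Q(x+tu,h+tk)$ on $I=\{t:x+tu\in\operatorname{int}(\mathcal K)\}$. For $\operatorname{Im}\zeta>0$, define
$$g(\zeta)=Q(\zeta x+u,\zeta h+k)-\zeta Q(x,h).$$
By (10) and homogeneity, $\operatorname{Im}g(\zeta)\le0$.

Let $J$ be the compact interval of real $\zeta$ for which $\zeta x+u$ lies in neither $\operatorname{int}(\mathcal K)$ nor $-\operatorname{int}(\mathcal K)$. The definition of $g$ extends it holomorphically, with real values, across the half-line to the right of $J$. By Lemma 3.1, for $\operatorname{Im}\zeta>0$ we also have
$$g(\zeta)=-Q(-\zeta x-u,-\zeta h-k)-\zeta Q(x,h).$$
This formula gives the same kind of extension across the half-line to the left of $J$. By reflection, $g$ is holomorphic on $\mathbb C\setminus J$.

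If $t\in I\setminus\{0\}$, then $1/t\notin J$. Positive homogeneity, applied to the first formula when $t>0$ and to the second when $t<0$, gives
$$g(1/t)=\frac{q(t)-q(0)}{t}.$$
Since $q$ is analytic at $0$, the function $g$ is holomorphic at infinity, with value $q'(0)$. Nevanlinna's representation of the Pick function $-g$ now yields
$$g(\zeta)=q'(0)+\int_J\frac{d\mu(s)}{\zeta-s}$$
for a finite positive measure $\mu$. Setting $\zeta=1/t$ gives (2). For $s\in J$, the function $1-st$ does not vanish on $I$ and equals $1$ at $t=0$, so it is positive. Lemma 2.4 concludes the proof. □

**Remark 1:** Hyperbolicity is necessary. For any real homogeneous $p$ with $p(e)=1$, formula (3) makes sense for $x$ near $e$, and
$$Q(e+tu,e)=\sum_j\frac1{1+t\lambda_j(u)}.$$
If this function is operator convex near $0$, then by (2) it has no non-real pole. Hence all $\lambda_j(u)$ are real.

### 3.2. Bregman distances and φ-divergences

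Let $\Sigma$ be the class of non-zero Stieltjes functions, written as
$$w(t)=\int_{[0,1]}\frac{d\nu(\tau)}{\tau t+1-\tau},\qquad t>0, \tag{11}$$
with $\nu$ a finite, non-zero positive measure. We consider two types of kernels on $\mathbb R_{++}$:

(S.1) $\psi$ is real-analytic and $\psi''>0$.

(S.2) $\varphi$ is twice continuously differentiable, $\varphi''>0$ and $\varphi(1)=\varphi'(1)=0$.

By Lemma 2.4, such a $\varphi$ is operator convex iff $\varphi(t)=(t-1)^2w(t)$ with $w\in\Sigma$. For $x,y\in\operatorname{int}(\mathcal K)$, define
$$H_\psi(x,y)=\Psi(x)-\Psi(y)-\langle\nabla\Psi(y),x-y\rangle,\qquad \widehat H_\psi(x,y)=H_\psi(y,x),$$
$$D_\varphi(x,y)=\int_1^\infty\varphi''(\gamma)\operatorname{tr}_+(x-\gamma y)\,d\gamma+\int_0^1\varphi''(\gamma)\operatorname{tr}_+(\gamma y-x)\,d\gamma. \tag{12}$$
The first two are the constructions of [7]. In (12) the integrands vanish outside a compact subset of $\mathbb R_{++}$. On the orthant, Taylor's formula gives $D_\varphi(x,y)=\sum_jy_j\varphi(x_j/y_j)$.

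**Theorem 3.4:** *Let $\psi$ and $\varphi$ satisfy (S.1) and (S.2), and write $z_\theta=\theta x+(1-\theta)y$.*

(a) *$H_\psi$ is operator convex along lines on $\operatorname{int}(\mathcal K)\times\operatorname{int}(\mathcal K)$ iff $\psi''\in\Sigma$. In that case, with $\nu$ the measure of $\psi''$,*
$$H_\psi(x,y)=\int_0^1\!\!\int_{[0,1]}(1-\theta)\,Q\big(\tau z_\theta+(1-\tau)e,\ x-y\big)\,d\nu(\tau)\,d\theta. \tag{13}$$

(b) *$D_\varphi$ is operator convex along lines on the same set iff $\varphi$ is operator convex. In that case, with $\nu$ the measure of $\varphi(t)/(t-1)^2$,*
$$D_\varphi(x,y)=\int_{[0,1]}Q(z_\tau,x-y)\,d\nu(\tau). \tag{14}$$

***Proof:*** (a) Let $\psi''\in\Sigma$. Comparing (1) with (4) gives
$$\nabla^2\Psi(z)[h,h]=\int Q(\tau z+(1-\tau)e,h)\,d\nu(\tau).$$
Taylor's formula then gives (13), and Theorem 3.3 applies to each integrand.

Conversely, suppose that $H_\psi$ is operator convex along lines. For $\varepsilon>0$, the function
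$$t\mapsto \frac{2}{r\varepsilon^2}\,H_\psi\big((t+\varepsilon(t-1))e,\ te\big)$$
is operator convex on $(\varepsilon/(1+\varepsilon),\infty)$. Its limit as $\varepsilon\to0$ is $(t-1)^2\psi''(t)$. This limit is operator convex on $\mathbb R_{++}$ and vanishes at $1$ together with its derivative. Lemma 2.4 gives $\psi''\in\Sigma$.

(b) Necessity follows from $D_\varphi(te,e)=r\varphi(t)$. For sufficiency, fix $\tau$ and put $\delta=\tau\gamma+1-\tau$. Then
$$x-y-\frac{\gamma-1}{\delta}\,z_\tau=\frac{x-\gamma y}{\delta},\qquad \frac{d}{d\gamma}\frac{\gamma-1}{\delta}=\frac1{\delta^2},\qquad \frac{d^2}{d\gamma^2}\frac{(\gamma-1)^2}{\delta}=\frac2{\delta^3}.$$
Use (9) with $b=z_\tau$ and $k=x-y$. In its first term substitute $\alpha=(\gamma-1)/\delta$ with $\gamma>1$. In its second term substitute $\alpha=(1-\gamma)/\delta$ with $0<\gamma<1$. For the larger values of $\alpha$ not reached by these substitutions, the argument of $\operatorname{tr}_+$ lies in $-\mathcal K$ and contributes nothing.

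It follows that $Q(z_\tau,x-y)$ equals (12) with $\varphi''(\gamma)$ replaced by $2/\delta^3$. Integration against $\nu$ gives (14), and Theorem 3.3 applies again. □

The functions (13) and (14) are real-analytic. By (4), each of them satisfies, for some $c>0$,
$$H(x,y)\ge\frac{c\,\|x-y\|_F^2}{1+\|x\|_F+\|y\|_F}. \tag{15}$$
If $\psi''\in\Sigma$, then $\psi''(t)=O(1/t)$ near $0$. Hence $\Psi$ and $H_\psi(\cdot,y)$ extend continuously to $\mathcal K$, and (15) persists. We use these extensions below.

For $\psi(t)=t\ln t-t$ we call $E=H_\psi$ the *relative entropy* of $p$. Here $\nu$ is the unit mass at $1$. The relation $\Psi(tx)=t\Psi(x)+t\ln t\,\operatorname{tr}(x)$ gives
$$E(z,y)=\Psi(z)-\langle\nabla\Psi(y),z\rangle+\operatorname{tr}(y),\qquad \nabla^2\Psi(x)x=e. \tag{16}$$
Comparing (13) with (14) shows that
$$E(x,y)=D_\varphi(x,y)\ \text{ for }\varphi''(t)=t^{-1},\qquad E(y,x)=D_\varphi(x,y)\ \text{ for }\varphi''(t)=t^{-2}. \tag{17}$$
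For matrices, this is Frenkel's formula [23].

**Corollary 3.5:** *Let $\psi''\in\Sigma$.*

(a) *$H_\psi$ is jointly convex, and $y\mapsto\langle\nabla\Psi(y),z\rangle$ is concave on $\operatorname{int}(\mathcal K)$ for every $z\in\mathcal K$.*

(b) *If $\psi(t)=t\ln t-t$ and $\Psi^*$ is the conjugate of $\Psi$, then $y\mapsto\Psi^*(v+\nabla\Psi(y))$ is concave on $\operatorname{int}(\mathcal K)$ for every $v\in\mathbb V$.*

***Proof:*** (a) Joint convexity follows from Theorem 3.4. Hence the functions $y\mapsto t^{-1}[H_\psi(tz,y)-\Psi(tz)]$ are convex. They tend to $-\langle\nabla\Psi(y),z\rangle$ as $t\to\infty$.

(b) We use Tropp's argument [29]. By (16),
$$\Psi^*(v+\nabla\Psi(y))=\operatorname{tr}(y)+\sup_{x\in\mathcal K}\{\langle v,x\rangle-E(x,y)\},$$
and partial maximization preserves concavity. □

**Remark 2:** On a symmetric cone, the concavity in (a) is condition (C.4) of [7] on the interior. Part (b) is then Lieb's theorem on $\operatorname{tr}\exp(v+\ln y)$.

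### 3.3. Three families of proximal distances

Consider the following cases.

(H.1) $H=H_\psi$, with $\psi''\in\Sigma$ and $\psi'(0^+)=-\infty$.

(H.2) $H=\widehat H_\psi$, with $\psi''\in\Sigma$ and $\psi''(0^+)=+\infty$.

(H.3) $H=D_\varphi$, where $\varphi$ satisfies (S.2), is operator convex, and $\varphi''(t)$ lies between $t^{-1}$ and $t^{-2}$ for every $t>0$. In this case we set $\psi(t)=t\ln t-t$.

**Theorem 3.6:** *In each of these cases, $H$ is a jointly convex proximal distance. Moreover, for all $x,y\in\operatorname{int}(\mathcal K)$ and $z\in\mathcal K$,*
$$\langle\nabla_1H(x,y),z-x\rangle\le H_\psi(z,y)-H_\psi(z,x). \tag{18}$$

***Proof:*** Joint convexity, analyticity and (P1) follow from Theorem 3.4 and (15).

We next prove (18). In case (H.1), the right-hand side minus the left-hand side is $H_\psi(x,y)\ge0$. In case (H.2), the left-hand side is $\nabla^2\Psi(x)[x-z,y-x]$, so (18) is the gradient inequality at $x$ for the convex function $H_\psi(z,\cdot)$.

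In case (H.3), we use (12), (17) and Lemma 2.1(b). They show that both
$$x\mapsto E(x,y)-D_\varphi(x,y)\qquad\text{and}\qquad x\mapsto D_\varphi(x,y)-E(y,x)$$
are non-decreasing along directions in $\mathcal K$. Differentiate the first in the direction $z$ and the second in the direction $x$. Using (16), we get
$$\langle\nabla_1D_\varphi(x,y),z\rangle\le\langle\nabla\Psi(x)-\nabla\Psi(y),z\rangle,\qquad \langle\nabla_1D_\varphi(x,y),x\rangle\ge\operatorname{tr}(x-y).$$
Subtracting these inequalities and using (16) again gives (18).

For (P3), let $x$ tend to a boundary point. It suffices to show that $\langle\nabla_1H(x,y),y-x\rangle\to-\infty$. Apply (1) with $h=y-x$. Then $h_{jj}=y_{jj}-\lambda_j(x)$, where $y_{jj}\in[\lambda_r(y),\lambda_1(y)]$, and $\lambda_r(x)\to0$.

- In case (H.1), each term $\psi'(\lambda_j(x))h_{jj}$ with $\lambda_j(x)\to0$ tends to $-\infty$, and the other terms stay bounded. Hence $\langle\nabla\Psi(x),y-x\rangle\to-\infty$, which suffices.
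- In case (H.2), the quantity equals $-\nabla^2\Psi(x)[h,h]\le-\psi''(\lambda_r(x))h_{rr}^2$, which tends to $-\infty$.
- In case (H.3), inequality (18) with $z=y$ bounds it above by $-E(y,x)$. This tends to $-\infty$ by the computation in case (H.1).

Finally, suppose that $H(\cdot,y)$ is affine on a segment. By analyticity, it is affine on the whole intersection of that line with $\operatorname{int}(\mathcal K)$. Since $\mathcal K$ is pointed, this intersection has a finite endpoint. By (P3) and [30, Lemma 26.2], the derivative along the line is unbounded at that endpoint, a contradiction. This proves (P2). □

## 4. Examples of proximal distances

**Example 4.1 (Relative entropy):** The kernel $\psi(t)=t\ln t-t$ satisfies the conditions in both (H.1) and (H.2). Thus $E(x,y)$ and $E(y,x)$ are proximal distances. If $z\in\mathcal K$ and $\operatorname{tr}(z)=1$, then $E(z,e/r)\le\ln r$.

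**Example 4.2 (Power kernels):** For $0<q<1$, let $\psi(t)=t^{q+1}/(q+1)$. Then $\psi''(t)=qt^{q-1}$ belongs to $\Sigma$, so (H.2) holds, and $\psi'(0^+)=0$.

The class $\Sigma$ is a convex cone that also contains $1$, $1/t$ and $1/(1+t)$. It therefore covers Examples 4.6–4.8 of [7] and their quadratic regularizations. By Corollary 3.5(a), these examples remain valid on the octonionic cone.

**Example 4.3 (Power divergences):** Let $\varphi''(t)=t^{\alpha-2}$. Then $\varphi$ is operator convex for $-1\le\alpha\le2$, and (H.3) holds for $0\le\alpha\le1$. The value $\alpha=1/2$ extends the squared Hellinger distance.

**Example 4.4 (A non-determinantal polynomial):** The basis generating polynomial of the Vámos matroid is a hyperbolic quartic in eight variables with pointed cone. No power of it is a definite determinant [20]. The results above apply to it after scaling so that $p(1,\dots,1)=1$. Its restriction to the coordinates of a basis is a monomial, so the hypothesis on $\mathcal K$ in Theorem 5.1(b) below holds.

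## 5. Study of barriers and proximal-type algorithms

### 5.1. Self-concordant barriers

Recall that a self-concordant barrier with parameter $\vartheta$ is a convex $C^3$ function $F$ on the interior of a convex set that tends to $+\infty$ at the boundary and satisfies
$$|F'''|\le2(F'')^{3/2},\qquad (F')^2\le\vartheta F''$$
along every line. For a function $H$ of the form (13) or (14), let
$$\mathcal E_H=\operatorname{cl}\{(t,x,y):x,y\in\operatorname{int}(\mathcal K),\ t>H(x,y)\}.$$

**Theorem 5.1:** *Let $H$ be of the form (13) or (14).*

(a) *If $F$ is a self-concordant barrier for $\mathcal K$ with parameter $\vartheta$, then $-\ln(t-H(x,y))+F(x)+F(y)$ is one for $\mathcal E_H$ with parameter $2\vartheta+1$. In particular,*
$$-\ln(t-H(x,y))-\ln p(x)-\ln p(y)$$
*is a self-concordant barrier with parameter $2r+1$.*

(b) *Let $H$ be of the form (14), for instance $H=E$. Suppose that some $r$-dimensional subspace meets $\operatorname{int}(\mathcal K)$ and intersects $\mathcal K$ in a simplicial cone. This holds for symmetric cones of rank $r$. Then every self-concordant barrier for $\mathcal E_H$ has parameter at least $2r+1$.*

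***Proof:*** The passage from Theorem 3.4 to these statements follows [13,14,31]. We include it for completeness.

(a) Denote the function by $B$. Since $H\ge0$, it tends to $+\infty$ at the boundary. Restrict everything to a line through an interior point, and let $c^2$ be the second derivative of $F(x)+F(y)$ at that point.

By the Dikin ellipsoid property [31], the pair $(x,y)$ stays interior for line parameters in $(-1/c,1/c)$. So the measure in (2) for the restriction of $H$ is supported on $[-c,c]$. Consequently $|H'''|\le3cH''$.

Put $\omega=t-H$, $a=|\omega'|/\omega$ and $b=H''/\omega$. Then $B''=\Lambda:=a^2+b+c^2$, and
$$|B'''|\le3b(a+c)+2(a^3+c^3)=(a+c)\big(3\Lambda-(a+c)^2\big)\le2\Lambda^{3/2}.$$
Also, $|B'|\le a+\sqrt{2\vartheta}\,c\le\sqrt{(2\vartheta+1)\Lambda}$. The last assertion follows from Lemma 2.1(c).

(b) Restrict $x$ and $y$ to the given subspace; for a symmetric cone, take the span of a Jordan frame. We obtain a barrier for the closed epigraph of a non-negative, convex, positively homogeneous function $f$ on $\mathbb R^N_{++}$, where $N=2r$.

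We use [32, Theorem 5.4.1]. Suppose that $\bar u$ is interior, the $d_j$ are recession directions, no $\bar u-\beta_jd_j$ is interior, and $\bar u-\sum_j\alpha_jd_j$ belongs to the set, with $\alpha_j,\beta_j>0$. Then the parameter is at least $\sum_j\alpha_j/\beta_j$.

Fix $T,\varepsilon>0$, and let $z_j$ be the $j$th unit vector plus $\varepsilon(1,\dots,1)$. Take
$$d_0=(1,0),\qquad d_j=(f(z_j),z_j)\ \ (1\le j\le N),\qquad \bar u=Td_0+\sum_{j\ge1}d_j.$$
The hypotheses hold with $\alpha_0=T$, $\beta_0=T+\sum_jf(z_j)$, and $\alpha_j=1$, $\beta_j=1+N\varepsilon$ for $j\ge1$. Letting $T\to\infty$ and then $\varepsilon\to0$ gives the bound $N+1$. □

**Remark 3:** Standard path-following methods [31] therefore need $O(\sqrt r)$ Newton steps to reduce the gap by a constant factor in a strictly feasible linear problem over $\mathcal E_H$. When $y$ is fixed, the term $-\ln p(y)$ can be dropped, and the same proof gives parameter $r+1$. This covers the proximal subproblems below when the objective is linear.

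### 5.2. Proximal-type algorithms

Consider the problem
$$f_*=\inf\{f(x):x\in\mathcal V\cap\mathcal K\}, \tag{HP}$$
where $f$ is closed, proper and convex, and $\mathcal V$ is an affine subspace. We assume:

(A1) $f_*>-\infty$;

(A2) $\operatorname{dom}(f)\cap\mathcal V\cap\operatorname{int}(\mathcal K)\ne\emptyset$.

Given $x^0\in\mathcal V\cap\operatorname{int}(\mathcal K)$ and $\gamma_k>0$, define
$$x^k=\operatorname{argmin}\{\gamma_kf(x)+H(x,x^{k-1}):x\in\mathcal V\cap\operatorname{int}(\mathcal K)\},\qquad \sigma_n=\sum_{k=1}^n\gamma_k.$$

**Theorem 5.2:** *Let $H$ satisfy (H.1), (H.2) or (H.3). Then the sequence $\{x^k\}$ is well defined, and:*

(a) *$f(x^n)-f(z)\le H_\psi(z,x^0)/\sigma_n$ for all $z\in\mathcal V\cap\mathcal K$. In particular, $f(x^n)\to f_*$ if $\sigma_n\to\infty$.*

(b) *In case (H.2), if $\psi'(0^+)$ is finite, (HP) has a solution and $\sigma_n\to\infty$, then $\{x^k\}$ converges to a solution.*

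***Proof:*** The argument is that of [4,7], with Theorem 3.6 as input. Let $\bar H$ be the closure of $H(\cdot,x^{k-1})$, and let $\delta_{\mathcal V}$ be the indicator function of $\mathcal V$. By (A1) and (15), the function $\gamma_kf+\delta_{\mathcal V}+\bar H$ has a minimizer.

The subdifferential sum rule applies by (A2). By (P3) and [30, Theorem 26.1], $\partial\bar H$ is empty on the boundary. Thus the minimizer is interior, and it is unique by (P2). Its optimality condition and (18) give
$$\gamma_k\big(f(x^k)-f(z)\big)\le H_\psi(z,x^{k-1})-H_\psi(z,x^k),\qquad z\in\mathcal V\cap\mathcal K. \tag{19}$$

(a) The values $f(x^k)$ are non-increasing, so it suffices to sum (19).

(b) For each solution $z$, the sequence $H_\psi(z,x^k)$ is non-increasing by (19). Hence $\{x^k\}$ is bounded by (15). Let $\bar x$ be a limit point; it is a solution by (a).

Since $\psi'(0^+)$ is finite, (1) shows that $\nabla\Psi$ is bounded on bounded subsets of $\operatorname{int}(\mathcal K)$. Thus $H_\psi(\bar x,x^k)\to0$ along a subsequence. By monotonicity, this holds along the whole sequence. Then (15) gives $x^k\to\bar x$. □

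## 6. Conclusions

We have shown that Lieb's convexity theorem, strengthened to operator convexity along lines, holds for every hyperbolic polynomial with pointed cone and fails for homogeneous polynomials that are not hyperbolic. This identifies the spectral Bregman distances with analytic kernel and the φ-divergences that have the same property, and provides explicit self-concordant barriers for their epigraphs. Under (H.1), (H.2) or (H.3), it also yields proximal distances with a global rate for the objective values. Convergence of the whole sequence of iterates has been proved only in the case of Theorem 5.2(b). We have not classified the Bregman distances that are jointly convex without being operator convex along lines.
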